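# A Short Proof of Tuning Parameter Selection Consistency for Data Perturbation

Claude

*Autonomous unpublished manuscript*

## Summary

The penalty coefficient of an information criterion can be chosen by repeating model selection on perturbed responses. Zhang and Shen proposed such a rule, ADPC, and their main theorem states that it finds the coefficient of smallest risk with probability tending to one. We prove this theorem, as stated, by computing one mean and one variance. The proof is short because one of the hypotheses is degenerate: together with the assumed risk gap, it leaves a single candidate coefficient in large samples. We show that the theorem becomes false if this hypothesis is deleted or its inequality is reversed. For Gaussian errors we then prove the same conclusion under a weaker hypothesis, which allows competing coefficients such as those of AIC and BIC.

**Keywords:** Data perturbation; information criterion; risk estimation; selection consistency

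## 1 Introduction

An information criterion balances fit against model size through a penalty coefficient, and the best coefficient depends on the unknown regression function. Choosing it from the data requires a risk estimate that accounts for the search over models. Zhang and Shen [9] constructed such an estimate, ADPC, and their Theorem 1 asserts that minimizing it consistently selects the best coefficient. Our goal is a simple proof of that theorem.

Risk estimation by adding noise to the response was developed by Breiman [1] and Ye [8], and Shen and Ye [5] used it to choose a penalty. Yang [7] studied the corresponding consistency question for cross-validation. Tian [6] and Oliveira, Lei and Tibshirani [3] analyzed related risk estimators by pairing each perturbed Gaussian response with an independent vector. Those two papers mainly concern small perturbations, whereas ADPC uses large ones. The only earlier argument for Theorem 1 that we know of is the one in [9]. It combines high-order moment inequalities, bounds on selection probabilities, a coupling of selected models, and several decompositions of the error probability.

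This article has two parts. First, we prove Theorem 1 of [9] in a few lines, using none of those tools and no lemma from [9]. The proof shows that the hypotheses cannot hold for large $n$ when there are two or more candidate coefficients. The theorem is therefore true, but says nothing about an actual comparison. Second, we examine whether this comes from reading the statement too literally. The obvious modifications turn out to be either equally degenerate or false. We therefore also prove a nondegenerate consistency theorem for Gaussian errors.

Section 2 defines the procedure. Section 3 states the results, Section 4 gives three examples, and Section 5 discusses their scope. The Appendix contains the proofs, beginning with that of Theorem 1.

## 2 Modeling Procedures and the ADPC Criterion

The procedure, Condition C and Theorem 1 are taken from the author manuscript of [9].

### 2.1 Model and risk

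Let $Y=\mu+\epsilon\in\mathbb R^n$, with a fixed design of $p\ge2$ predictors. An intercept, if fitted, is counted as a predictor. The errors are iid from a fixed distribution with mean zero, variance $\sigma^2>0$ and $\kappa=E\epsilon_1^4/\sigma^4<\infty$. (All moments are assumed finite in [9].)

For a set $M$ of predictors, let $P_M$ be the projection onto their span and let $Q_M=I-P_M$. The true model $M_0$ consists of $q_0<n$ linearly independent predictors whose span contains $\mu$. Write $P_0$ and $Q_0$ for its projections. The candidate class $\mathcal M$ contains $M_0$. It splits into the class $\mathcal M^T$ of models containing $M_0$ and the class $\mathcal M^F$ of underfitting models. Put

$$b_M=\sigma^{-2}\|Q_M\mu\|^2,\qquad \Delta=\min_{M\in\mathcal M^F}b_M,$$

with $\Delta=\infty$ if $\mathcal M^F$ is empty. The standing assumptions of [9, Section 2.1] are in force throughout:

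$$\|\mu\|^2=O(n),\qquad q_0\log p/\Delta\to0. \tag{1}$$

For a coefficient $\lambda$, let $\hat M_\lambda$ minimize

$$IC_\lambda(M)=\|Q_MY\|^2+\lambda|M|\sigma^2$$

over $\mathcal M$. Its risk is $R(\lambda)=E\|P_{\hat M_\lambda}Y-\mu\|^2$. We also write

$$D_\lambda(M)=IC_\lambda(M)-IC_\lambda(M_0),\qquad D_\lambda=\min_{M\in\mathcal M}D_\lambda(M).$$

### 2.2 Data perturbation

Let $Z_1,\dots,Z_m$ be iid $N(0,\sigma^2I)$ and independent of $Y$. The perturbation size is

$$\tau_\lambda=4(\log p)^{1/4}(\lambda-1)^{-1/2},$$

so the candidate set $\Lambda$ lies in $(1,\infty)$. Let $\hat M_{\lambda,j}$ minimize $\|Q_M(Y+\tau_\lambda Z_j)\|^2+\lambda|M|(1+\tau_\lambda^2)\sigma^2$ over $\mathcal M$. Equations (21) and (22) of [9] define

$$ADPC(\lambda)=\frac1m\sum_{j=1}^m\Big\{\|Q_{\hat M_{\lambda,j}}Y\|^2+2\|P_{\hat M_{\lambda,j}}Z_j\|^2\Big\}. \tag{2}$$

The following condition restricts the model space.

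*Condition C.* For some $k\ge4$, as $n\to\infty$,

$$\sum_{M\in\mathcal M^F}\frac{n(q_0+1)^{2k}(\log p)^{k/4}}{(b_M|M|)^{1/2}}\to0,\qquad \sum_{M\in\mathcal M^T}\frac{n(q_0+1)^{k/8}}{(|M|\log p)^{k/8}}\to0.$$

## 3 Consistency of adaptive selection

Let $\hat\lambda$ and $\lambda_0$ minimize $ADPC$ and $R$, respectively, over $\Lambda$, and put $\alpha(\lambda)=R(\lambda)-R(\lambda_0)$. The coefficients may depend on $n$.

### 3.1 The theorem of Zhang and Shen

**THEOREM 1** ([9, Theorem 1]). *Suppose that $|\Lambda|<\infty$, $n^2/m\to0$ and Condition C holds. Suppose also that every $\lambda\ne\lambda_0$ satisfies $\alpha(\lambda)\ge\delta>0$ and*

$$D_\lambda(M)\le ED_\lambda\quad\text{almost surely},\qquad M\in\mathcal M. \tag{H}$$

*Then $\Pr(\hat\lambda=\lambda_0)\to1$.*

The proof shows that $\Lambda=\{\lambda_0\}$ for all large $n$. It does not use the assumptions in the first sentence of the theorem.

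In [9] the model $M$ in (H) carries no explicit quantifier. One might read (H) as holding for just one model, or suspect that "$\ge$" was intended for all models. Either version makes $D_\lambda$ almost surely constant, because a random variable lying on one side of its mean equals its mean. Both versions are therefore covered by the next result when the errors are continuous.

**PROPOSITION 1.** *If the error distribution has no atoms, Theorem 1 holds with (H) replaced by the requirement that $D_\lambda$ be almost surely constant. Again $\Lambda=\{\lambda_0\}$ for all large $n$.*

For general errors, the version with "$\ge$" is false (Example 3). Without (H), the theorem is false even for Gaussian errors (Example 2).

### 3.2 A nondegenerate version

In this subsection the errors are Gaussian, each candidate model has linearly independent predictors, and $\Lambda\subset[2,\infty)$ has fixed cardinality. We weaken Condition C as follows.

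*Condition D.* $\log(n|\mathcal M|)=o\big((\log p)^{1/6}\big)$.

Condition C implies Condition D, even if the exponent $1/2$ in its first sum is replaced by any fixed $\theta>0$. Indeed, for large $n$ the term $M_0$ in the second sum gives $n\le(\log p)^{k/8}$. Every term of that sum is at least $(n\log p)^{-k/8}$, so $|\mathcal M^T|\le(n\log p)^{k/8}$. Since $b_M|M|=O(n^2)$, the first sum gives $|\mathcal M^F|=O(n^{2\theta})$. Hence $\log(n|\mathcal M|)=O(\log\log p)$.

Let $d(\lambda)=E(|\hat M_\lambda|-q_0)_+$ be the expected excess model size. The next lemma identifies the quantity that ADPC estimates.

**LEMMA 1.** *Assume Condition D, $n^2/m\to0$ and $\lambda q_0\le\Delta/4$. Then*

$$E\Big|ADPC(\lambda)-\|Q_0Y\|^2-\{2R(\lambda)-\sigma^2d(\lambda)\}\Big|\le\sigma^2\sqrt{2d(\lambda)}+o(1).$$

By (1), the requirement $\lambda q_0\le\Delta/4$ holds eventually whenever $\lambda=O(\log p)$. Hypothesis (H) forces $d(\lambda)=0$, as the proof of Theorem 1 shows. It is enough for $d(\lambda)$ to be small relative to the squared risk gap.

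**THEOREM 2.** *Assume Condition D, $n^2/m\to0$ and $\lambda_0q_0\le\Delta/4$. Suppose that every $\lambda\ne\lambda_0$ satisfies $\alpha(\lambda)\ge\delta>0$ and one of the following:*

*(a) $\lambda q_0\le\Delta/4$ and $d(\lambda)=o(\alpha(\lambda)^2)$;*

*(b) $\Pr(\hat M_\lambda\in\mathcal M^F)\to1$.*

*Then $\Pr(\hat\lambda=\lambda_0)\to1$.*

Case (a) handles coefficients that are too small, and case (b) handles those that are too large.

## 4 Examples

Throughout this section $\sigma=1$, $m=n^3$ and $n$ is large. The coordinate vectors are $e_1,\dots,e_n$. Predictors that occur in no candidate model are arbitrary.

*Example 1 (Theorem 2 applies).* Take Gaussian errors, $p=\lceil e^{\sqrt n}\rceil$, orthonormal predictors $x_1,\dots,x_n$, and $\mu=\sqrt n(x_1+x_2)$. The candidates are $\{x_1\}$, $M_0=\{x_1,x_2\}$, and $M_0\cup\{x_i\}$ for $3\le i\le n$. Then $\Delta=n$, and (1) and Condition D hold.

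Let $\Lambda=\{2,\log n,\sqrt n,2n\}$. The maximum of $n-2$ independent $\chi_1^2$ variables exceeds $\log n$ with probability tending to one. Hence the risks of AIC and BIC diverge, while $R(\sqrt n)\to2$. Since $d(\lambda)\le1$, AIC and BIC satisfy (a). The coefficient $2n$ selects $\{x_1\}$ with probability tending to one, so it has diverging risk and satisfies (b). Thus ADPC consistently selects $\lambda_0=\sqrt n$.

*Example 2 ((H) cannot be deleted).* We use two nested models, as in Example 1 of [9]. Take Gaussian errors, $p=\lceil e^n\rceil$, $\mu=x_1=e_n$ and $x_2=(e_1+\dots+e_9)/3$. The candidates are $M_0=\{x_1\}$ and $\{x_1,x_2\}$, and $\Lambda=\{2,3\}$. Condition C holds with $k=24$, since its first sum is empty and its second is at most $8|\mathcal M|/n^2$.

With $\xi=x_2'\epsilon$ we have $R(\lambda)=1+E[\xi^2\mathbb I\{\xi^2>\lambda\}]$. So $\lambda_0=3$, with a fixed positive gap. Writing $z_j=x_2'Z_j$, the part of (2) that depends on $\lambda$ is

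$$\frac1m\sum_{j=1}^m(2z_j^2-\xi^2)\,\mathbb I\Big\{\frac{(\xi+\tau_\lambda z_j)^2}{1+\tau_\lambda^2}>\lambda\Big\}.$$

Here $\tau_\lambda\to\infty$ and $m\to\infty$. Chebyshev's inequality given $\xi$ and dominated convergence yield

$$ADPC(2)-ADPC(3)=\int_{2<z^2\le3}(2z^2-\xi^2)\phi(z)\,dz+o_P(1), \tag{3}$$

where $\phi$ is the standard normal density. The integral is negative when $\xi^2>6$. Therefore $\liminf\Pr(\hat\lambda\ne\lambda_0)\ge\Pr(\xi^2>6)>0$.

*Example 3 ((H) cannot be reversed).* Modify Example 2 by taking the errors uniform on $\{-1,1\}$. Put $h=\lfloor\log_2n\rfloor$, and choose disjoint sets $J,K\subset\{10,\dots,n-1\}$ with $|J|=h+9$ and $|K|=h$. For each vector $v$ with entries $\pm1$ on $J$ and zero elsewhere, add the model

$$M_v=M_0\cup\{v\}\cup\{e_i:i\in K\}.$$

There are $O(n)$ models, so Condition C still holds. Define

$$g(w)^2=\max_v\|(P_{M_v}-P_0)w\|^2=\frac1{h+9}\Big(\sum_{i\in J}|w_i|\Big)^2+\sum_{i\in K}w_i^2.$$

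Since $g(\epsilon)^2=2h+9$ and $\xi^2\le9$, we always have $D_2=-7$. Thus $D_2(M)\ge ED_2$ for every $M$. The coefficient $2$ always incurs a loss of at least $10$. The coefficient $3$ never selects an $M_v$ once $h>6$, so $R(3)\le2$. Hence $\lambda_0=3$ and $\alpha(2)\ge8$.

The function $g$ is a 1-Lipschitz seminorm, and $g(\epsilon)/\tau_\lambda\to0$. So the $j$th perturbed sample can select an $M_v$ only if $g(Z_j)\ge\sqrt{2h}-o(1)$. Because $Eg(Z_j)^2=(1+2/\pi)h+O(1)$, Gaussian concentration makes this probability exponentially small in $h$. The added models change each summand of (2) only on this event, and by at most a variable with $L^2$ norm $O(h)$. By the Cauchy–Schwarz inequality, (3) still holds. Consequently $\liminf\Pr(\hat\lambda\ne\lambda_0)\ge\Pr(\xi^2=9)=2^{-8}$.

## 5 Discussion

Theorem 1 follows from the rigidity of (H) and uses no property of data perturbation. The behavior of ADPC is described instead by Lemma 1. Up to a common term, ADPC estimates $2R-\sigma^2d$, which preserves risk gaps, with an error of order at most $\sqrt d+o(1)$. Example 2 shows that this error can outweigh a fixed gap however many perturbations are drawn.

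Theorem 2 is limited to Gaussian errors with known variance. It does not cover coefficients with $\lambda q_0>\Delta/4$ whose underfitting probability does not tend to one. Like Condition C, Condition D requires a very large $p$. However, $p$ enters the proof only through (1), $\tau_\lambda$ and Condition D. Theorem 2 therefore remains valid when $\log p$ is replaced in all three by any other positive sequence.

## Appendix: Proofs

By rescaling, take $\sigma=1$.

### Proof of Theorem 1

By (1), take $n$ so large that $\Delta>(\kappa+1)q_0/2$. Suppose that $\Lambda$ contains some $\lambda\ne\lambda_0$.

Hypothesis (H) gives $D_\lambda\le D_\lambda(M)\le ED_\lambda$ almost surely. The two ends have the same mean, so equality holds throughout. Taking $M=M_0$ shows that the common value is zero. Thus, for every $M\in\mathcal M$ and with $B=P_0-P_M$,

$$D_\lambda(M)=b_M+2\mu'Q_M\epsilon+\epsilon'B\epsilon+\lambda(|M|-q_0) \tag{4}$$

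vanishes almost surely.

Take the mean of (4). Since $\operatorname{tr}B\ge q_0-|M|$, we get $(\lambda-1)(|M|-q_0)\le0$, so $|M|\le q_0$.

The linear and quadratic terms in (4) sum to a constant, so their variances are equal:

$$4b_M=2\sum_{i\ne j}B_{ij}^2+(\kappa-1)\sum_iB_{ii}^2\le(\kappa+1)\operatorname{tr}B^2\le2(\kappa+1)q_0. \tag{5}$$

The last step uses $\operatorname{tr}(P_0P_M)\ge0$ and $|M|\le q_0$. Hence $b_M<\Delta$, so $M\supseteq M_0$, and therefore $M=M_0$.

It follows that $\mathcal M=\{M_0\}$ and $\alpha(\lambda)=0$, contradicting $\alpha(\lambda)\ge\delta$. So $\Lambda=\{\lambda_0\}$ and $\hat\lambda=\lambda_0$. ∎

### Proof of Proposition 1

Let $\lambda\ne\lambda_0$. If $\Pr(\hat M_\lambda=M)>0$, then the polynomial (4) in $\epsilon$ equals the constant $D_\lambda$ with positive probability. A nonconstant polynomial in independent atomless variables has no atoms, by Fubini's theorem and induction on the number of variables. So $P_M=P_0$, and $R(\lambda)=q_0$.

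On the other hand, every model has loss $b_M+\|P_M\epsilon\|^2\ge\min(\|P_0\epsilon\|^2,\Delta)$. Use $(x-t)_+\le x^2/(4t)$ for $t>0$, and the variance formula in (5) with $P_0$ in place of $B$. This gives

$$\alpha(\lambda)\le E(\|P_0\epsilon\|^2-\Delta)_+\le\frac{(\kappa+1)q_0}{4(\Delta-q_0)}\to0,$$

which contradicts $\alpha(\lambda)\ge\delta$ for large $n$. ∎

### Some probability bounds

The rest of the Appendix concerns only Section 3.2. Assume Condition D. Fix $\lambda\ge2$ and write

$$\ell=\log p,\quad N=|\mathcal M|,\quad c=(1+\tau_\lambda^2)^{-1/2},\quad s=c\tau_\lambda,\quad W_j=c\epsilon+sZ_j.$$

Each $W_j$ is standard normal, and $\hat M_{\lambda,j}$ minimizes $IC_\lambda$ for the response $c\mu+W_j$. Ties between distinct projections have probability zero and are ignored. For large $n$,

$$c^2\le\lambda/(16\sqrt\ell),\qquad c^{-2}\le17\sqrt\ell,\qquad \lambda c^{-2}\le\lambda+32\sqrt\ell. \tag{6}$$

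*Underfitting models.* Let $G$ be the set of $w\in\mathbb R^n$ such that, for all $M\in\mathcal M^F$,

$$|\mu'Q_Mw|\le cb_M/4,\qquad \|P_Mw\|^2\le2|M|+c^2\Delta/8.$$

If $\mathcal M^F$ is nonempty then $q_0\ge1$, so (1) and (6) give $c^2\Delta\ge\sqrt\ell$ eventually. The normal tail bound and the identity $Ee^{\chi_r^2/4}=2^{r/2}$ then give

$$\Pr(\epsilon\notin G)=\Pr(W_j\notin G)\le3Ne^{-c^2\Delta/32}=o(n^{-2}). \tag{7}$$

Let $w\in G$, $t\in\{c,1\}$ and $M\in\mathcal M^F$. Expanding as in (4), for the response $t\mu+w$ we have

$$IC_\lambda(M)-IC_\lambda(M_0)\ge\tfrac38c^2\Delta+(\lambda-2)|M|-\lambda q_0. \tag{8}$$

If $\lambda q_0\le\Delta/4$, the right side is eventually positive, because $\lambda q_0c^{-2}\le\Delta/4+32q_0\sqrt\ell<3\Delta/8$.

*Overfitting models.* For $M\in\mathcal M^T$, the matrix $A_M=P_M-P_0$ is a projection of rank $r_M=|M|-q_0$. For the response $t\mu+w$,

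$$IC_\lambda(M)-IC_\lambda(M_0)=\lambda r_M-\|A_Mw\|^2,$$

which does not depend on $t$. Let $A=A(w)$ be the minimizing projection, and put $r=\operatorname{tr}A$ and $S=\|Aw\|^2$. Expectations of $r$ and $S$ refer to a standard normal $w$.

Comparison with $M_0$ gives $S\ge\lambda r\ge2r$. Hence $S/16\le S/4-3r/8$, and

$$Ee^{S/16}\le\sum_{M\in\mathcal M^T}2^{r_M/2}e^{-3r_M/8}\le N.$$

Thus $\Pr(S>x)\le Ne^{-x/16}$, and integration gives $ES^3=O((1+\log N)^3)=o(\sqrt\ell)$. Also, either $S=0$ or $S\ge\lambda$, so $\lambda S^2\le S^3$. By (6),

$$ES=o(\ell^{1/6}),\qquad c^2ES\le c^2ES^2\le\frac{ES^3}{16\sqrt\ell}\to0. \tag{9}$$

### Proof of Lemma 1

By (7) and (8), restricting the search to $\mathcal M^T$ changes any one selected model with probability $o(n^{-2})$. Whichever model is selected, its size, its loss and the summand in (2) are dominated by variables with $L^2$ norm $O(n)$. By the Cauchy–Schwarz inequality, the restriction changes each of them by $o(1)$ in $L^1$. Therefore

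$$R(\lambda)=q_0+ES+o(1),\qquad d(\lambda)=Er+o(1), \tag{10}$$

and we may replace the $j$th summand in (2) by

$$\|Q_0Y\|^2+2\|P_0Z_j\|^2+T_j,\qquad T_j=2\|A_jZ_j\|^2-\|A_j\epsilon\|^2.$$

Here $A_j,S_j,r_j$ denote $A,S,r$ evaluated at $W_j$. The average of $2\|P_0Z_j\|^2$ has mean $2q_0$ and variance $8q_0/m\to0$.

Following [6] and [3], introduce $V_j=s\epsilon-cZ_j$, which is standard normal and independent of $W_j$. Substituting $\epsilon=cW_j+sV_j$ and $Z_j=sW_j-cV_j$ gives

$$T_j=(2S_j-r_j)-(\|A_jV_j\|^2-r_j)-3c^2(S_j-\|A_jV_j\|^2)-6sc\,W_j'A_jV_j.$$

Given $W_j$, we have $\|A_jV_j\|^2\sim\chi^2_{r_j}$ and $W_j'A_jV_j\sim N(0,S_j)$. The last three terms therefore have $L^1$ norms at most $\sqrt{2Er}$, $6c^2ES$ and $6c\sqrt{ES}$, respectively. The last two bounds tend to zero by (9).

For the first term we use Gebelein's inequality ([2]; for vectors see [4, Theorem 1.2.6]). It states that if $W$ and $\widetilde W$ are jointly Gaussian standard normal vectors with cross-covariance $\rho I$, then

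$$|\operatorname{cov}(f(W),f(\widetilde W))|\le|\rho|\operatorname{var}f(W)$$

for every square-integrable $f$. Distinct $W_j$ have cross-covariance $c^2I$, and $0\le2S-r\le2S$. Hence

$$\operatorname{var}\Big(\frac1m\sum_{j=1}^m(2S_j-r_j)\Big)\le4\Big(c^2+\frac1m\Big)ES^2\to0,$$

by (9) and $ES^2\le n(n+2)$. This average has mean $2ES-Er$, so the lemma follows from (10). ∎

### Proof of Theorem 2

It suffices to show that $\Pr\{ADPC(\lambda)>ADPC(\lambda_0)\}\to1$ for each $\lambda\ne\lambda_0$.

*Case (a).* Let $(S,r)$ and $(S^0,r^0)$ correspond to $\lambda$ and $\lambda_0$ at the same $w$. The standard comparison of two minimizers, also used in the proof of [9, Lemma 1], gives

$$\lambda(r-r^0)\le S-S^0\le\lambda_0(r-r^0).$$

By (10), $E(S-S^0)=\alpha(\lambda)+o(1)$, which is eventually positive. Taking expectations and using $\lambda\ge2$, we get

$$0\le E(r-r^0)\le\alpha(\lambda)/2+o(1).$$

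In particular, $d(\lambda_0)\le d(\lambda)+o(1)$. Lemma 1 now yields

$$ADPC(\lambda)-ADPC(\lambda_0)\ge\tfrac32\alpha(\lambda)-\eta,\qquad E|\eta|\le2\sqrt{2d(\lambda)}+o(1)=o(\alpha(\lambda)).$$

Markov's inequality finishes this case.

*Case (b).* By (7) and (8), we must have $\lambda q_0>\Delta/4$ eventually, so $\lambda\to\infty$. For $w\in G$ and $M\in\mathcal M^F$,

$$\|Q_M(\mu+w)\|^2-\|Q_M(c\mu+w)\|^2=(1-c)\{(1+c)b_M+2\mu'Q_Mw\}\ge0.$$

For $M\in\mathcal M^T$ the same difference is zero. So underfitting at $\mu+w$ implies underfitting at $c\mu+w$. Call $j$ *good* if $W_j\in G$ and $\hat M_{\lambda,j}\in\mathcal M^F$. Since $W_j$ has the same law as $\epsilon$, the proportion of good indices tends to one in probability.

For a good $j$ and $M=\hat M_{\lambda,j}$, (8) gives $(\lambda-2)|M|\le\lambda q_0$, so $|M|\le2q_0$ eventually. On the event $\epsilon\in G$, it follows that

$$\|Q_MY\|^2-\|Q_0Y\|^2\ge b_M+2\mu'Q_M\epsilon-\|P_M\epsilon\|^2\ge\tfrac38\Delta-4q_0.$$

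For any other $j$, the summand in (2) falls below $\|Q_0Y\|^2$ by at most $\|A_j\epsilon\|^2+\|\epsilon\|^2\mathbb I\{W_j\notin G\}$. Using $\epsilon=cW_j+sV_j$, (7) and (9), this has mean $c^2ES+s^2Er+o(1)=o(\Delta)$. Hence

$$ADPC(\lambda)-\|Q_0Y\|^2\ge\{\tfrac38-o_P(1)\}\Delta.$$

Finally, Lemma 1, (9) and (10), applied to $\lambda_0$, give $ADPC(\lambda_0)-\|Q_0Y\|^2=O_P(q_0+\ell^{1/6})$, which is $o_P(\Delta)$ by (1). ∎
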